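# An Elementary Convergence Proof for the Inexact Proximal DC Algorithm with Sieving Strategy in Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Song and Yu solve a penalized cardinality constrained mean-variance problem by an inexact proximal difference-of-convex (DC) algorithm whose inner tolerances tend to zero. Their global convergence theorem says that a run with infinitely many serious steps has finite length and converges to a stationary point. We give a short, self-contained proof under the same hypotheses. The serious steps decrease one quadratic polynomial on one polyhedron, and completing squares on each face shows that the decrease is geometric. No Kurdyka–Łojasiewicz theory, error bound theorem or bound on the multipliers is used. The proof also gives R-linear convergence in the number of serious steps. Two companion statements, on finitely many serious steps and on local minimality, are proved under additional conditions, and examples show that these conditions cannot be omitted for general inner solvers.

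*Mathematics subject classification:* 65K05, 90C26, 91G80.

*Key words:* Sparse portfolio selection, Inexact proximal DC algorithm, Sieving strategy, Global convergence, Linear convergence.

## 1. Introduction

Limiting a Markowitz portfolio [1] to $K$ of $n$ assets gives the cardinality constrained mean-variance problem

$$\min\Big\{F(x)=\tfrac12x^\top Qx:\ x\in\Omega,\ \|x\|_0\le K\Big\}.\tag{1.1}$$

Here $Q$ is symmetric positive semidefinite, $1\le K\le n$, and $\Omega=\mathcal C\cap\mathcal D\ne\emptyset$, where

$$\mathcal C=\{x\in\mathbb R^n:R^\top x\ge r,\ 0\le x\le b\},\qquad \mathcal D=\{x\in\mathbb R^n:e^\top x=1\}.$$

The DC penalty of Gotoh, Takeda and Tono [2], with parameter $c>0$, leads to

$$\min_{x\in\Omega}\ f(x)-g(x),\qquad f(x)=F(x)+c\,e^\top x,\qquad g(x)=c\|x\|_{(K)}.\tag{1.2}$$

Ding, Song and Yu [3] solve (1.2) by an algorithm called siPDCA-mssN. It solves proximal subproblems approximately, allowing errors in the equality constraint, and accepts a trial point only if it passes three tests. An accepted step is called *serious*. The main convergence theorem [3, Theorem 4.4] concerns runs with inner tolerances tending to zero and infinitely many serious steps. It asserts finite length and convergence to a stationary point of (1.2).

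Results of this kind are usually proved in one of two ways. The first uses the Kurdyka–Łojasiewicz (KŁ) property of semialgebraic functions [4, 5]. Liu, Pong and Takeda [6] applied it to DC algorithms through a potential in which the subgradient of $g$ is a variable. The proof in [3] adds multiplier and error terms to that potential. It passes through boundedness of the multipliers, subsequential convergence, constancy of a five-block potential on its cluster set, the uniformized KŁ inequality and a summation argument. The abstract theorem of [4] can replace the last steps, but it still needs the KŁ property and a cluster point that includes the multiplier.

The second way uses the error bound of Luo and Tseng [7] and the structure of the stationary set. Cuong, Lim and Yen [8] follow it to prove R-linear convergence of an exact proximal DC algorithm for quadratic programs. Li and Pong [9, Corollary 5.2] deduce from the error bound that quadratics on polyhedra have KŁ exponent $1/2$; see [10] for an earlier evaluation of the exponent in quadratic programming.

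Our proof needs neither theory. We keep the subgradient variable of [6] and the multiplier term of [3], and drop the proximal and error terms. What remains is the quadratic polynomial

$$L(x,\xi,u)=f(x)-\langle\xi,x\rangle+u(e^\top x-1).\tag{1.3}$$

Two short lemmas then suffice. Lemma 3.1 is a version of the known exponent-$1/2$ inequality for possibly unbounded sequences, proved by completing squares on each face. Restriction to faces is also a known idea: it is the polyhedral case of the projection formula in [11], and is used on the sphere in [12]. Lemma 3.2 replaces boundedness of the multipliers by a one-dimensional observation. The concluding geometric recursion is standard [7, 8]. Our contribution is the reduction of the theorem to these elementary steps, which also gives a linear rate not stated in [3].

Section 2 recalls the algorithm. Section 3 proves its convergence; the main result is Theorem 3.2, which depends only on Lemmas 3.1 and 3.2. Section 4 concludes.

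We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The number of nonzero entries of $x$ is $\|x\|_0$, and the sum of the $K$ largest $|x_i|$ is $\|x\|_{(K)}$. We put $h(x)=e^\top x-1$. Statement numbers in [3] refer to its 49-page advance version.

## 2. The Inexact Proximal DC Algorithm with Sieving Strategy

The function $g$ is the support function of the polytope $P=\{\xi:\|\xi\|_\infty\le c,\ \|\xi\|_1\le cK\}$. Thus

$$g(x)=\max_{\xi\in P}\langle\xi,x\rangle,\qquad \partial g(x)=\{\xi\in P:\langle\xi,x\rangle=g(x)\}.\tag{2.1}$$

A point $\bar x\in\Omega$ is *stationary* for (1.2) if some $\bar\xi\in\partial g(\bar x)$ satisfies

$$\langle\nabla f(\bar x)-\bar\xi,\ x-\bar x\rangle\ge0\qquad\forall x\in\Omega.\tag{2.2}$$

This agrees with [3, (4.1)], because the normal cone to an intersection of polyhedra is the sum of their normal cones [13, Corollary 23.8.1].

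**Algorithm 2.1** ([3, Algorithm 3.3] with stopping tolerance zero).

**Step 0.** Fix $\alpha>0$, $\kappa\in(0,1)$ and nonnegative tolerances $\epsilon_k\to0$. Put $\theta=(1-\kappa)\alpha/2$. Take $x^0\in\mathbb R^n$, $u^0\in\mathbb R$, $\xi^0\in\partial g(x^0)$ and $k=0$.

**Step 1.** Find $y^{k+1}\in\mathcal C$, $\tilde u^{k+1}\in\mathbb R$ and $\Delta^{k+1}\in\mathbb R^n$ with

$$\big\langle\nabla f(y^{k+1})-\xi^k+\tilde u^{k+1}e+\alpha(y^{k+1}-x^k)-\Delta^{k+1},\ x-y^{k+1}\big\rangle\ge0\quad\forall x\in\mathcal C,\tag{2.3}$$

$$\max\big(\|\Delta^{k+1}\|,\ |h(y^{k+1})|\big)\le\epsilon_{k+1}.\tag{2.4}$$

**Step 2.** Put $d=y^{k+1}-x^k$. Stop if $d=0$, $\Delta^{k+1}=0$ and $h(y^{k+1})=0$.

**Step 3.** Test whether

$$\|\Delta^{k+1}\|\le\theta\|d\|,\qquad |h(y^{k+1})|\le\|d\|,\qquad |(\tilde u^{k+1}-u^k)h(x^k)|\le\theta\|d\|^2.\tag{2.5}$$

If all three tests pass, take a *serious step*: set $x^{k+1}=y^{k+1}$, $u^{k+1}=\tilde u^{k+1}$, and pick any $\xi^{k+1}\in\partial g(x^{k+1})$. Otherwise take a *null step*: set $(x^{k+1},u^{k+1},\xi^{k+1})=(x^k,u^k,\xi^k)$. Increase $k$ and return to Step 1.

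**Remark 2.1.** Inequality (2.3) is the inexact optimality condition [3, (3.28)]. The errors $\Delta_1,\Delta_2$ of [3] are our $\Delta,h(y)$, and $\epsilon_k\to0$ is required there after (3.7). In [3], Step 1 is carried out by a majorized semismooth Newton method. We allow any inner solver, so our theorems cover siPDCA-mssN.

## 3. The Convergence of the Algorithm

**Lemma 3.1.** *Let $q$ be a polynomial of degree at most two on $\mathbb R^N$, and let $Z\subset\mathbb R^N$ be a polyhedron. Suppose that $z_l\in Z$, $q(z_l)\to q_*\in\mathbb R$, $0\le\rho_l\to0$, and*

$$\langle\nabla q(z_l),z-z_l\rangle\ge-\rho_l\|z-z_l\|\qquad\forall z\in Z.\tag{3.1}$$

*Then $|q(z_l)-q_*|=O(\rho_l^2)$ as $l\to\infty$.*

*Proof.* Group the indices $l$ by the set of constraints of $Z$ active at $z_l$. There are finitely many groups, so it suffices to treat one infinite group. Let $A$ be the affine space on which its active constraints hold with equality. Since $Z$ contains a neighborhood of $z_l$ in $A$, (3.1) shows that the gradient of $q|_A$ at $z_l$ has norm at most $\rho_l$.

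In suitable orthonormal coordinates on $A$,

$$q|_A=\text{const}+\sum_i\big(\tfrac12\lambda_it_i^2+\mu_it_i\big),\qquad \partial_iq=\lambda_it_i+\mu_i.$$

If $\lambda_i=0$, then $|\mu_i|\le\rho_l\to0$, so $\mu_i=0$. Completing the remaining squares gives

$$q|_A=q_A+\sum_{\lambda_i\ne0}\frac{(\partial_iq)^2}{2\lambda_i}$$

with a constant $q_A$. Hence $|q(z_l)-q_A|=O(\rho_l^2)$ along the group, and letting $l\to\infty$ gives $q_A=q_*$. □

**Lemma 3.2.** *Suppose that Algorithm 2.1 does not stop.*

(1) *We have $\liminf_{k\to\infty}\tilde u^kh(y^k)\ge0$.*

(2) *If $(x^k,y^{k+1})\to(\bar x,\bar x)$ along a subsequence, then $\bar x$ is stationary.*

*Proof.* The vectors $p^k=\nabla f(y^{k+1})-\xi^k+\alpha(y^{k+1}-x^k)-\Delta^{k+1}$ are bounded, by (2.4) and the compactness of $\mathcal C$ and $P$. Inequality (2.3) reads

$$\langle p^k,x-y^{k+1}\rangle+\tilde u^{k+1}\big(h(x)-h(y^{k+1})\big)\ge0\qquad\forall x\in\mathcal C.\tag{3.2}$$

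Its first term is at most a constant $B$, independent of $k$ and $x$.

For (1), fix $t>0$. The interval $h(\mathcal C)$ contains $0$ and the numbers $h(y^{k+1})$, which tend to $0$. If it has a positive element, it contains all small positive numbers, and likewise for negative ones. So for every large $k$, some $x\in\mathcal C$ has $h(x)=(1+t)h(y^{k+1})$. With this $x$, (3.2) gives $\tilde u^{k+1}h(y^{k+1})\ge-B/t$. Let $k\to\infty$ and then $t\to\infty$.

For (2), we have $\bar x\in\Omega$ by (2.4). Along a further subsequence $\xi^k\to\bar\xi$, and $\bar\xi\in\partial g(\bar x)$ by (2.1). Then $p^k\to\nabla f(\bar x)-\bar\xi$. For $x\in\Omega$, (3.2) says $\langle p^k,x-y^{k+1}\rangle\ge\tilde u^{k+1}h(y^{k+1})$. Passing to the limit and using (1) gives (2.2). □

### 3.1. Finitely many serious steps

**Theorem 3.1.** *Suppose that Algorithm 2.1 takes finitely many serious steps, and let $\hat x$ be the final value of $x^k$.*

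(1) *If the algorithm stops, then $\hat x$ is stationary.*

(2) *If it does not stop, then $\hat x$ is stationary if and only if $e^\top\hat x=1$.*

*Proof.* In case (1), $\hat x\in\Omega$ and (2.3) implies (2.2). In case (2), necessity is part of the definition. If $h(\hat x)=0$, the third test in (2.5) passes for all large $k$, so one of the first two fails. Hence $\|y^{k+1}-\hat x\|\le\max(1,1/\theta)\,\epsilon_{k+1}\to0$, and Lemma 3.2(2) applies. □

**Remark 3.1.** The condition $e^\top\hat x=1$ is absent from [3, Theorem 4.1(2)], but it does not follow from (2.3)–(2.5). Take $n=2$, $K=1$, $Q=0$, $R=e$, $r=0$, $b=2e$, $c=\alpha=1$, $\kappa=1/2$ and $\epsilon_k=1/k$. Start at $x^0=(1,0)$, with $\xi^k=(1,0)$ and $\Delta^k=0$ throughout.

The choice $y^1=(3/2,0)$, $\tilde u^1=-1/2$ satisfies (2.3)–(2.5). Afterwards $y^k=(1,0)$, $\tilde u^k=1/2$ solves every subproblem exactly, but the third test reads $1/2\le1/16$ and fails. So $x^k$ stays at the infeasible point $(3/2,0)$. This example concerns the stated acceptance conditions; we do not claim that a particular Newton implementation produces it.

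### 3.2. Infinitely many serious steps

The next theorem contains [3, Theorems 4.2–4.4].

**Theorem 3.2 (Global convergence).** *Suppose that Algorithm 2.1 takes infinitely many serious steps. Then $\{x^k\}$ converges to a stationary point $\bar x$ of (1.2), and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty.$$

*Moreover, the point $x_l$ accepted at the $l$-th serious step satisfies $\|x_l-\bar x\|=O(\tau^l)$ for some $\tau\in(0,1)$.*

*Proof.* Let $x_l,\xi_l,u_l,\Delta_l$ be the quantities produced by the $l$-th serious step, with $(x_0,\xi_0,u_0)=(x^0,\xi^0,u^0)$. For $l\ge1$ put

$$d_l=x_l-x_{l-1},\qquad z_l=(x_l,\xi_{l-1},u_l)\in Z:=\mathcal C\times P\times\mathbb R.$$

Null steps leave $(x,\xi,u)$ unchanged. So, with $L$ as in (1.3), conditions (2.3) and (2.5) become

$$\langle\nabla_xL(z_l),x-x_l\rangle\ge\langle\Delta_l-\alpha d_l,\ x-x_l\rangle\qquad\forall x\in\mathcal C,\tag{3.3}$$

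$$\|\Delta_l\|\le\theta\|d_l\|,\qquad |h(x_l)|\le\|d_l\|,\qquad |(u_l-u_{l-1})h(x_{l-1})|\le\theta\|d_l\|^2.\tag{3.4}$$

*Descent.* For $l\ge2$, change $\xi$, $u$ and $x$ in turn:

$$\begin{aligned}
L(z_{l-1})&\ge L(x_{l-1},\xi_{l-1},u_{l-1})\\
&\ge L(x_{l-1},\xi_{l-1},u_l)-\theta\|d_l\|^2\\
&\ge L(z_l)+(\alpha-2\theta)\|d_l\|^2.
\end{aligned}$$

The first inequality holds because $\xi_{l-1}$ maximizes $\langle\cdot,x_{l-1}\rangle$ on $P$. The second is the third test in (3.4). The last uses convexity of $L$ in $x$, (3.3) with $x=x_{l-1}$, and the first test.

By compactness of $\mathcal C\times P$ and Lemma 3.2(1), $L(z_l)$ is bounded below. It therefore decreases to a finite limit $L_*$. Put $a_l=L(z_l)-L_*\ge0$. Since $\alpha-2\theta=\kappa\alpha$,

$$\kappa\alpha\|d_l\|^2\le a_{l-1}-a_l.\tag{3.5}$$

In particular, $d_l\to0$.

*Geometric decay.* For $(x,\xi,u)\in Z$, relations (3.3), (3.4) and (2.1) give

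$$\begin{aligned}
\langle\nabla_xL(z_l),x-x_l\rangle&\ge-(\alpha+\theta)\|d_l\|\,\|x-x_l\|,\\
\langle\nabla_\xi L(z_l),\xi-\xi_{l-1}\rangle=\langle x_{l-1}+d_l,\ \xi_{l-1}-\xi\rangle&\ge-\|d_l\|\,\|\xi-\xi_{l-1}\|,\\
\partial_uL(z_l)(u-u_l)=h(x_l)(u-u_l)&\ge-\|d_l\|\,|u-u_l|.
\end{aligned}$$

Adding these shows that Lemma 3.1 applies with $q=L$ and $\rho_l=(\alpha+\theta+2)\|d_l\|$. Thus $a_l=O(\|d_l\|^2)$. By (3.5), there is $M>0$ such that for all large $l$,

$$a_l\le M(a_{l-1}-a_l),\qquad\text{that is,}\qquad a_l\le\tau^2a_{l-1},\quad \tau=\sqrt{M/(M+1)}<1.$$

Using (3.5) again, $\|d_l\|=O(\tau^l)$.

*Conclusion.* It follows that $\sum_k\|x^{k+1}-x^k\|=\sum_l\|d_l\|<\infty$. Hence $x^k$ has a limit $\bar x$, and $\|x_l-\bar x\|\le\sum_{j>l}\|d_j\|=O(\tau^l)$. Along the serious steps, $(x^k,y^{k+1})=(x_{l-1},x_l)\to(\bar x,\bar x)$, so $\bar x$ is stationary by Lemma 3.2(2). □

**Remark 3.2.** Conditions (2.3)–(2.5) do not force the multipliers to have a cluster point. If $R=e$ and $r=1$, then $h\ge0$ on $\mathcal C$. In a run with exact subproblem solutions and $x^0\in\Omega$, each $\tilde u^k$ can then be increased arbitrarily. This is why Lemma 3.1 allows unbounded sequences.

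### 3.3. Local minimality of the limit

**Proposition 3.1.** *A stationary point $\bar x$ of (1.2) with $\|\bar x\|_0=K$ is a local minimizer of (1.1).*

*Proof.* Let $S$ be the support of $\bar x$, and take $\bar\xi$ as in (2.2). By (2.1), $\bar\xi_i=c$ for $i\in S$. Every feasible point $x$ of (1.1) near $\bar x$ also has support $S$, so $\langle ce-\bar\xi,x-\bar x\rangle=0$. Then (2.2) gives $\langle\nabla F(\bar x),x-\bar x\rangle\ge0$, and $F(x)\ge F(\bar x)$ by convexity. □

**Remark 3.3.** The weaker hypothesis $\|\bar x\|_0\le K$ of [3, Theorem 4.5] is not sufficient, even for limits of exact runs. Take $n=3$, $K=2$, $R=e$, $r=0$, $b=2e$, $c=2$, $\alpha=1$ and

$$F(x)=\tfrac12(x_1+x_2)^2+\tfrac12x_2^2,$$

where subscripts now denote coordinates. With $t_k=\frac12(\frac23)^k$, put

$$x^k=(1-t_k,t_k,0),\quad y^{k+1}=x^{k+1},\quad \xi^k=(2,2,0),\quad \tilde u^{k+1}=-1-t_k/3,\quad \Delta^{k+1}=0.$$

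The first vector in (2.3) equals $(0,0,1-t_k/3)$, so every step is exact and serious. The limit $(1,0,0)$ is not a local minimizer of (1.1), since $F(1-s,0,s)=\frac12(1-s)^2<\frac12$ for $0<s<1$.

## 4. Conclusions

The global convergence theorem of [3] follows from the descent of the quadratic polynomial (1.3), a one-sided estimate of its multiplier term, and completion of squares on the faces of a polyhedron. With inner tolerances tending to zero and infinitely many serious steps, this gives finite length, a stationary limit and an R-linear rate in the number of serious steps. These conclusions hold for every choice of subgradients and every inner solver satisfying (2.3)–(2.4).
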